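# THE EXACT WORST-CASE COST OF CHANGING THE ERROR SPLIT IN ε-SUBDIFFERENTIAL CALCULUS, WITH AN APPLICATION TO LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-subdifferential rules divide a tolerance among the summands or layers of a convex function. We determine how far a point and a subgradient must move, in the worst case, when this split is replaced by a prescribed positive one. For sums of lower semicontinuous convex functions, with the weak-star closed sum rule, the cost is a one-sided Hellinger distance. The same holds for continuous monotone convex compositions with finite-dimensional intermediate spaces, if the intermediate points may lie in the epigraphs. If they must lie on the graphs, the cost jumps at every positive split once there are two inner mappings, and we compute the jump exactly. A jump already occurs for location problems on the line.

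**Keywords.** Brøndsted–Rockafellar theorem; Location problems; Lower bounds; Multi-composed convex functions; ε-Subdifferential calculus.

## 1. Introduction

The ε-subdifferential rules for sums and compositions distribute the tolerance among the functions involved. We call the resulting vector a *split*. In approximate optimality conditions for multi-composed problems (see [3]), each entry of the split is the accuracy demanded of one layer.

Laghdir, Dali and Moustaid [8], extending work of Gutiérrez, Huerga, Novo and Thibault [4], gave sequential rules of this kind in reflexive spaces without qualification conditions. Their split is constant along the sequences, but it comes from a compactness argument and cannot be prescribed. Their intermediate points lie in the epigraphs of the inner mappings. The tool that fixes the split is an extension, taken from [4], of the Brøndsted–Rockafellar theorem [1]: every point of the graph of $\partial_af$ is within $\sqrt{|a-b|}$ of the graph of $\partial_bf$. Lipschitz estimates in the tolerance are also known [5, 9], but their constants depend on $f$.

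We determine how far these rules can be improved by prescribing the split. Let $\mu$ be a given split and $\varepsilon$ a prescribed positive one. For sums of proper lower semicontinuous convex functions on a nonzero normed space, with the weak-star closed sum rule, the worst-case displacement is exactly
$$\Big(\sum_i(\sqrt{\mu_i}-\sqrt{\varepsilon_i})_+^2\Big)^{1/2},\tag{1.1}$$
and one base point serves all the summands. For a single function, this replaces $\sqrt{|a-b|}$ by $|\sqrt a-\sqrt b|$.

Our main result concerns $g\circ h_1\circ\cdots\circ h_p$, where the layers are continuous and convex, all but $h_p$ are nondecreasing, and the intermediate spaces are finite-dimensional and ordered coordinatewise. With intermediate points in the epigraphs, the cost is again (1.1). With points on the graphs, we compute the limit of the cost as $\varepsilon$ increases strictly to a positive $\mu$. This limit is nonzero whenever $p\ge2$. For the equal split of a total tolerance $1$, it is
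$$\frac{\sqrt p-1}{\sqrt{p+1}},$$
while no positive target split costs more than $1$. Thus, at large depth, an arbitrarily small change of the split can cost almost as much as removing nearly all the error. The bad examples depend on $\varepsilon$: what fails is every estimate that is uniform in the data. We also show that the sufficiency part of [8, Theorem 4.1] loses a factor $2$, which is sharp.

Section 2 collects the tools. Section 3 treats sums, Section 4 treats multi-composed functions, and Section 5 realizes a jump in the location model of [8].

## 2. Preliminaries

All spaces are real. For a proper convex function $f$ on a normed space $X$, we write $f^*$ for its conjugate and $\partial_\delta f$ for its $\delta$-subdifferential. The indicator function of a set $D$ is $\iota_D$. Distances in $X\times X^*$ are measured in the norm $\max\{\|x\|,\|x^*\|\}$.

For a split $\mu\ge0$, put $|\mu|=\sum_i\mu_i$ and $\mu(I)=\sum_{i\in I}\mu_i$. Inequalities between vectors, strict or not, are meant in every coordinate. The unit vectors are $\mathbf e_j$, and $\mathbf 1$ is their sum. For $a,r\ge0$ and $b>0$, set
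$$\omega(a,b)=(\sqrt a-\sqrt b)_+^2,\qquad W_b(r)=(1-b/r)_+,\qquad W_b(0)=0.$$
The square of (1.1) is $H(\mu,\varepsilon):=\sum_i\omega(\mu_i,\varepsilon_i)$.

We use the following known results.

**Theorem 2.1** ([11, Theorems 2.4.11, 2.8.7 and 2.8.10]). *Let $f$ be proper and convex on $X$, let $x\in\operatorname{dom}f$, and let $\delta\ge0$.*

(i) *If $f$ is lower semicontinuous and $\delta>0$, then $\partial_\delta f(x)$ is nonempty, with support function $d\mapsto\inf_{t>0}(f(x+td)-f(x)+\delta)/t$.*

(ii) *If $k:X\to\mathbb R$ is convex and continuous, then $\partial_\delta(f+k)(x)$ is the union of the sets $\partial_{\delta'}f(x)+\partial_{\delta-\delta'}k(x)$ over $\delta'\in[0,\delta]$.*

(iii) *If $k:\mathbb R^n\to\mathbb R$ is convex and nondecreasing, and $h:X\to\mathbb R^n$ has convex continuous components, then $\partial_\delta(k\circ h)(x)$ is the union of the sets $\partial_{\delta-\delta'}(\lambda\circ h)(x)$ over $\delta'\in[0,\delta]$ and $\lambda\in\partial_{\delta'}k(h(x))\subseteq\mathbb R^n_+$.*

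**Theorem 2.2** ([2]). *For finitely many real convex functions $\phi_i$ on a nonempty convex set,*
$$\inf_u\max_i\phi_i(u)=\max_\kappa\inf_u\sum_i\kappa_i\phi_i(u),$$
*where $\kappa$ ranges over the probability vectors.*

Recall also that a real convex function on a polytope is upper semicontinuous [10, Theorem 10.2]. The next two lemmas are elementary.

**Lemma 2.1.** *Let $a,r\ge0$ and $b,\rho>0$.*

(i) *One has $(1-W_b(r))r\le b$ and $W_b(r)(a-r)\le\omega(a,b)$.*

(ii) *Put $c=c_\rho(a,b):=(a-\sqrt{ab})_+/\rho$. If $x\le\rho$, then $a-cx\ge0$, and every $t\in[0,1]$ with $(1-t)(a-cx)\le b$ satisfies $tc\ge\omega(a,b)/\rho$.*

*Proof.* (i) The first expression equals $\min\{r,b\}$. The second is positive only if $b<r<a$, and then it equals $a+b-r-ab/r\le a+b-2\sqrt{ab}$.

(ii) The case $a\le b$ is trivial. Otherwise $a-cx\ge\sqrt{ab}$, so $t\ge1-\sqrt{b/a}$. Multiply by $c$. □

**Lemma 2.2.** *Let $P=\ell+\sum_{l=1}^n\alpha_l\max\{\ell_l,\ell_l'\}$, where $\alpha_l\ge0$ and $\ell,\ell_l,\ell'_l$ are affine. If $P^*(\xi)<+\infty$, then, for some $t\in[0,1]^n$,*
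$$\langle\xi,\cdot\rangle-P^*(\xi)=\ell+\sum_l\alpha_l\big((1-t_l)\ell_l+t_l\ell_l'\big).$$

*Proof.* Denote the right-hand side by $P_t$. Since $P=\max_{t\in\{0,1\}^n}P_t$, Theorem 2.2 gives $t\in[0,1]^n$ with $\inf(P_t-\xi)=-P^*(\xi)$. An affine function that is bounded below is constant. □

We call $t_l$ the *weight* of the $l$-th maximum. A positive part $v_+$ is read as $\max\{0,v\}$.

## 3. Changing the Split for the Sum of m Functions via a Barrier Approach

Let $Z$ be a normed space and $N$ a continuous seminorm on $Z$. Put $N_*(v^*)=\sup\{\langle v^*,u\rangle:N(u)\le1\}$. Seminorms are allowed so that, in Section 4, only the input variable is measured. All our upper bounds use the following lemma.

**Lemma 3.1.** *Let $D\subseteq Z$ be convex and $\bar x\in D$. Let $\phi_1,\dots,\phi_m:D\to[0,\infty)$ be convex, and let $\kappa:D\to[0,1]^m$. Assume that all these maps are continuous on every polytope in $D$, and that*
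$$\sum_i\kappa_i(w)\big(\phi_i(\bar x)-\phi_i(w)\big)\le A\qquad(w\in D).$$
*Then, for every $\delta>0$, there are $w\in D$ and $v^*\in Z^*$ such that*
$$\sum_i\kappa_i(w)\big(\phi_i(u)-\phi_i(w)\big)\ge\langle v^*,u-w\rangle-\delta\qquad(u\in D),\tag{3.1}$$
$$\max\{N(w-\bar x),N_*(v^*)\}\le\sqrt{A+2\delta}+\sqrt{2\delta}.\tag{3.2}$$

*Proof.* Put $q=\frac12N(\cdot-\bar x)^2$. For $k\in Q:=[0,1]^m$, let $F_k=\sum_ik_i\phi_i+q$ and $V(k)=\inf_DF_k$. The function $V$ is finite and concave, hence lower semicontinuous on $Q$. Therefore the sets $\{k:F_k(u)<V(k)+\delta\}$, $u\in D$, form an open cover of $Q$.

Take a finite subcover, indexed by points $u_l$, and a subordinate partition of unity $(\pi_l)$. By convexity, $w(k)=\sum_l\pi_l(k)u_l$ is a $\delta$-minimizer of $F_k$ on $D$. Brouwer's theorem gives $k$ with $k=\kappa(w(k))$. Put $w=w(k)$.

By Theorem 2.1(ii), there is $v^*$ satisfying (3.1) and $-v^*\in\partial_\delta q(w)$. With $a=N(w-\bar x)$ and $b=N_*(v^*)$, this inclusion reads
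$$\tfrac12a^2+\tfrac12b^2\le\langle v^*,\bar x-w\rangle+\delta.$$
In particular, $b$ is finite. The pairing is at most $ab$. It is also at most $A+\delta$, by (3.1) with $u=\bar x$. Hence $|a-b|\le\sqrt{2\delta}$ and $\min\{a,b\}\le\sqrt{A+2\delta}$. □

Now let $f_1,\dots,f_m$ be proper, convex and lower semicontinuous on $Z$. For $x\in D:=\bigcap_i\operatorname{dom}f_i$ and a split $\varepsilon\ge0$, define
$$S_\varepsilon(x)=\bigcap_{\eta>0}\operatorname{cl}_{w^*}\sum_i\partial_{\varepsilon_i+\eta}f_i(x).$$
By Theorem 2.1(i) and separation, $z^*\in S_\varepsilon(x)$ if and only if
$$\langle z^*,d\rangle\le\sum_i\frac{f_i(x+t_id)-f_i(x)+\varepsilon_i}{t_i}\qquad(d\in Z,\ t_1,\dots,t_m>0).\tag{3.3}$$
For $\varepsilon>0$ it follows that $S_\varepsilon(x)=\operatorname{cl}_{w^*}\sum_i\partial_{\varepsilon_i}f_i(x)$. In a reflexive space this is the norm closure.

The sequential conditions of [8, Theorem 3.2] with a split $\mu$ imply $x^*\in S_\mu(\bar x)$, because their subgradients belong to $\partial_{\mu_i+o(1)}f_i(\bar x)$. The next theorem gives the cost of prescribing another split.

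**Theorem 3.1.** *Let $\mu\ge0$ and $\varepsilon>0$.*

(i) *If $x^*\in S_\mu(\bar x)$ and $\rho>\sqrt{H(\mu,\varepsilon)}$, then there are $w\in D$ and $z^*\in S_\varepsilon(w)$ with $N(w-\bar x)\le\rho$ and $N_*(z^*-x^*)\le\rho$.*

(ii) *On every nonzero normed space there are continuous convex $f_1,\dots,f_m$ such that $0\in S_\mu(0)$ and the distance from $(0,0)$ to the graph of $S_\varepsilon$ is $\sqrt{H(\mu,\varepsilon)}$.*

*Proof.* (i) Choose nets $y^*_{i,\alpha}\in\partial_{\mu_i+\eta_\alpha}f_i(\bar x)$ with $\eta_\alpha\to0$ and $\sum_iy^*_{i,\alpha}\to x^*$ weak-star. For $u\in D$, each net $\langle y^*_{i,\alpha},u-\bar x\rangle$ is eventually bounded above, and their sum converges. So each is eventually bounded.

Along a universal subnet, $y^*_{i,\alpha}$ therefore converges pointwise on $L=\operatorname{span}(D-\bar x)$ to a linear form $\ell_i$, possibly discontinuous. We have $\sum_i\ell_i=x^*$ on $L$, and
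$$\phi_i(u):=f_i(u)-f_i(\bar x)-\ell_i(u-\bar x)+\mu_i\ge0\qquad(u\in\bar x+L).$$
On each polytope in $D$, the function $\phi_i$ is both lower and upper semicontinuous.

Fix $0<\delta<\min_i\varepsilon_i$ and put $\kappa_i=W_{\varepsilon_i-\delta}\circ\phi_i$. Since $\phi_i(\bar x)=\mu_i$, Lemma 2.1(i) allows us to apply Lemma 3.1 with $A=H(\mu,\varepsilon-\delta\mathbf1)$. Let $w$ and $v^*$ be as provided there.

We verify (3.3) at $w$ for $z^*=x^*+v^*$. We may assume that every $f_i(w+t_id)$ is finite. For $t=\min_it_i$ we then have $w+td\in D$, so $d\in L$. By (3.1) with $u=w+td$ and the monotonicity of difference quotients,
$$\langle v^*,d\rangle\le\sum_i\frac{\kappa_i(w)\big(\phi_i(w+t_id)-\phi_i(w)\big)+\delta}{t_i}\le\sum_i\frac{\phi_i(w+t_id)-\phi_i(w)+\varepsilon_i}{t_i}.$$
The second inequality uses $\phi_i\ge0$ and $(1-\kappa_i(w))\phi_i(w)\le\varepsilon_i-\delta$. Adding $\langle x^*,d\rangle=\sum_i\ell_i(d)$ gives (3.3). For small $\delta$, the bound (3.2) is below $\rho$.

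(ii) We may assume $\rho:=\sqrt{H(\mu,\varepsilon)}>0$. On $\mathbb R$, take $f_i(x)=(\mu_i-c_ix)_+$ with $c_i=c_\rho(\mu_i,\varepsilon_i)$. Then $0\in\partial_{\mu_i}f_i(0)$. For $x\le\rho$, Lemma 2.2 shows that each element of $\partial_{\varepsilon_i}f_i(x)$ has the form $-t_ic_i$, with $t_i\in[0,1]$ and $(1-t_i)(\mu_i-c_ix)\le\varepsilon_i$. By Lemma 2.1(ii), $S_\varepsilon(x)\subseteq(-\infty,-\rho]$. Together with (i), this proves the claim on $\mathbb R$.

On a general space, compose with a functional $e^*$ of norm one. All approximate subgradients are then multiples of $e^*$, and the map $(x,ze^*)\mapsto(\langle e^*,x\rangle,z)$ does not increase norms. □

**Remark 3.1.** For $m=1$ and $a,b>0$, the Hausdorff distance between the graphs of $\partial_af$ and $\partial_bf$ is at most $|\sqrt a-\sqrt b|$, and this is optimal. It improves the two distance estimates of the theorem of [4] quoted as [8, Theorem 2.2]. That theorem also estimates function values, which we do not consider.

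**Remark 3.2.** The function $W_b$ is the positive part of the derivative of the logarithmic barrier $r-b\log r$. Square roots of complementarity gaps are also the coordinates used in target-following methods for linear programming [7]. The closure in $S_\varepsilon$ is that of Hiriart-Urruty and Phelps [6]. The quadratic penalty in Lemma 3.1 is a standard device of monotone operator theory.

## 4. Changing the Split for Multi-Composed Convex Functions

Fix a nonzero normed space $X$ and $p\ge1$. A *chain of depth $p$* consists of mappings $h_i:Y_{i+1}\to Y_i$, $i=0,\dots,p$, where

- $Y_0=\mathbb R$, $Y_{p+1}=X$, and $Y_i=\mathbb R^{n_i}$ for $1\le i\le p$;
- all components of all $h_i$ are convex and continuous;
- $h_0,\dots,h_{p-1}$ are nondecreasing.

We write $g=h_0$. A *state* is a tuple $y=(y_0,\dots,y_{p+1})$ with $y_i\ge h_i(y_{i+1})$ for $0\le i\le p$. The *exact state* $y(x)$ has $y_{p+1}=x$ and equality throughout. A *multiplier* is a tuple $\lambda$ with $\lambda_0=1$, $\lambda_i\in\mathbb R^{n_i}_+$ for $1\le i\le p$, and $\lambda_{p+1}\in X^*$. The *gap* of layer $i$ is
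$$\Gamma_i(y,\lambda)=\sup_{u\in Y_{i+1}}\big\{\langle\lambda_i,y_i-h_i(u)\rangle+\langle\lambda_{i+1},u-y_{i+1}\rangle\big\}.\tag{4.1}$$
It is the sum of the complementarity term $\langle\lambda_i,y_i-h_i(y_{i+1})\rangle$ and the Young–Fenchel gap of $\lambda_i\circ h_i$ at $(y_{i+1},\lambda_{i+1})$. It is nonnegative, and it is convex and weak-star lower semicontinuous in $\lambda$.

For a split $\varepsilon=(\varepsilon_0,\dots,\varepsilon_p)$, let
$$\mathcal E_\varepsilon=\{(y_{p+1},\lambda_{p+1}):\ y\text{ a state},\ \lambda\text{ a multiplier},\ \Gamma_i(y,\lambda)\le\varepsilon_i\text{ for all }i\}.$$
Define $\mathcal G_\varepsilon\subseteq\mathcal E_\varepsilon$ in the same way, with exact states only. Both families give the chain rule:
$$\operatorname{gph}\partial_\delta(g\circ h_1\circ\cdots\circ h_p)=\bigcup_{|\varepsilon|=\delta}\mathcal G_\varepsilon=\bigcup_{|\varepsilon|=\delta}\mathcal E_\varepsilon.\tag{4.2}$$
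Indeed, the first set lies in the second by repeated use of Theorem 2.1(iii). The third lies in the first, as one sees by taking $u=y_{i+1}(x')$ in (4.1), for arbitrary $x'\in X$, and summing over $i$.

Our aim is to compare the costs
$$\Delta_{\rm epi}(\mu,\varepsilon)=\sup\ \sup_{z\in\mathcal E_\mu}\operatorname{dist}(z,\mathcal E_\varepsilon),\qquad\Delta_{\rm gr}(\mu,\varepsilon)=\sup\ \sup_{z\in\mathcal G_\mu}\operatorname{dist}(z,\mathcal G_\varepsilon).$$
The outer suprema run over all chains of depth $p$ on $X$, with arbitrary dimensions $n_i$.

As in Theorem 3.1(ii), it suffices to construct examples on $X=\mathbb R$. Lemma 2.2 applies to every $\lambda_i\circ h_i$ in these examples. So, if $\Gamma_i$ is finite, each maximum in layer $i$ has a weight, and $\lambda_{i+1}$ is the gradient of the resulting affine function. Moreover, $\Gamma_i$ is at least the excess, at $y_{i+1}$, of any one of these maxima over its weighted average, multiplied by its coefficient in $\lambda_i\circ h_i$.

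**Theorem 4.1.** *For $\mu\ge0$ and $\varepsilon>0$, one has $\Delta_{\rm epi}(\mu,\varepsilon)^2=H(\mu,\varepsilon)$.*

*Proof.* Put $Z=Y_1\times\cdots\times Y_{p+1}$ and $N(y)=\|y_{p+1}\|$. We may always take $y_0=g(y_1)$. Let $f_0(y)=g(y_1)$, and for $1\le i\le p$ let $f_i$ be the indicator of $\{y_i\ge h_i(y_{i+1})\}$. This is the reduction used in [8].

By (4.1), $(x,z^*)\in\mathcal E_\varepsilon$ if and only if
$$(0,\dots,0,z^*)\in\sum_i\partial_{\varepsilon_i}f_i(y)$$
for some state $y$ with $y_{p+1}=x$.

We claim that the sum may be replaced by its weak-star closure. Consider a net of sums converging to $(0,\dots,0,z^*)$. Summand $0$ has an entry $\lambda_1$ in place $1$. Summand $i\ge1$ has entries $-\lambda'_i\le0$ and $\lambda_{i+1}$ in places $i$ and $i+1$. Thus $\lambda_i-\lambda_i'\to0$ for $1\le i\le p$. The net $\lambda_1\in\partial_{\varepsilon_0}g(y_1)$ is bounded. If $\lambda_i$ is eventually bounded, so is $\lambda_i'$. So is $\lambda_{i+1}\in\partial_{\varepsilon_i}(\lambda'_i\circ h_i)(y_{i+1})$, because $h_i$ is locally bounded. A convergent subnet and the lower semicontinuity of the gaps prove the claim.

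Finally, $N_*$ is finite only on functionals $(0,\dots,0,v^*)$, where it equals $\|v^*\|$. Theorem 3.1(i) now gives the upper bound.

For the lower bound, assume $\rho=\sqrt{H(\mu,\varepsilon)}>0$. Put $c_i=c_\rho(\mu_i,\varepsilon_i)$ and
$$h_i(r,s)=\big(r,\ s+(\mu_i+c_ir)_+\big).$$
Here $h_p$ is evaluated at $(-x,0)$, and $g$ is the last component of the formula for $i=0$. Zero weights show that $(0,0)\in\mathcal E_\mu$.

Let $(x,z^*)\in\mathcal E_\varepsilon$ with $x\le\rho$ and weights $t_i$. The $s$-components of the multiplier all equal $1$, and $z^*=-\sum_it_ic_i$. The $r$-components of the state are at least $-x$, so $\varepsilon_i\ge(1-t_i)(\mu_i-c_ix)$. Lemma 2.1(ii) gives $z^*\le-\rho$. □

For exact states, the order of the layers matters. Define
$$K(\nu,\varepsilon)=\max_{\mathcal I}\sum_{I\in\mathcal I}\omega\big(\nu(I),\varepsilon_{\min I}\big),$$
where $\mathcal I$ ranges over the partitions of $\{0,\dots,p\}$ into intervals. This function is continuous. Write $\mu^{(j)}=\mu-\mu_j\mathbf e_j$.

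In the next three lemmas, we fix a chain and a point $(\bar x,x^*)\in\mathcal G_\mu$ with multiplier $\lambda$. Put
$$\gamma_i(w)=\Gamma_i(y(w),\lambda)+\mu_i-\Gamma_i(y(\bar x),\lambda),\qquad C_k=\sum_{i\ge k}\gamma_i.$$
These functions are finite and continuous, $\gamma_i(w)\ge\Gamma_i(y(w),\lambda)\ge0$, and $\gamma_i(\bar x)=\mu_i$. The $\gamma_i$ need not be convex. Each $C_k$ is convex, since telescoping gives
$$C_k(w)=\langle\lambda_k,y_k(w)\rangle-\langle x^*,w\rangle+\text{const}.\tag{4.3}$$

**Lemma 4.1.** *Let $\kappa\in\mathbb R^{p+1}_+$ with $|\kappa|\le1$, and put $\theta_i=\sum_{k\le i}\kappa_k$. If $v^*\in\partial_\delta(\sum_k\kappa_kC_k)(w)$, then there are a multiplier $\lambda'$ with $\lambda'_{p+1}=x^*+v^*$ and a vector $b\ge0$ with $|b|\le\delta$ such that*
$$\Gamma_i(y(w),\lambda')\le(1-\theta_i)\gamma_i(w)+b_i\qquad(0\le i\le p).$$

*Proof.* We omit the indices with $\kappa_k=0$. Theorem 2.1(ii) gives $v^*=\sum_k\kappa_kv_k^*$ with $v^*_k\in\partial_{\delta_k}C_k(w)$ and $\sum_k\kappa_k\delta_k\le\delta$. By (4.3) and Theorem 2.1(iii), there are multipliers $\lambda^k$ with
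$$\lambda^k_i=\lambda_i\ \ (i\le k),\qquad\lambda^k_{p+1}=x^*+v_k^*,\qquad\sum_{i\ge k}\Gamma_i(y(w),\lambda^k)\le\delta_k.$$
For $i<k$, the multipliers $\lambda^k$ and $\lambda$ have the same $i$-th gap. By convexity, we may take $\lambda'=(1-|\kappa|)\lambda+\sum_k\kappa_k\lambda^k$ and $b_i=\sum_{k\le i}\kappa_k\Gamma_i(y(w),\lambda^k)$. □

**Lemma 4.2.** *Let $\nu\ge0$, $\varepsilon>0$ and $x'\in X$. If $C_k(x')\le\sum_{i\ge k}\nu_i$ for all $k$, then $\operatorname{dist}((x',x^*),\mathcal G_\varepsilon)^2\le K(\nu,\varepsilon)$.*

*Proof.* Fix $0<\delta<\min_i\varepsilon_i$, and set
$$\theta_i(w)=\max_{k\le i}W_{\varepsilon_k-\delta}(\gamma_k(w)),\qquad\theta_{-1}=0,\qquad\kappa_k=\theta_k-\theta_{k-1}.$$
Exchanging the order of summation gives
$$\sum_k\kappa_k(w)\big(C_k(x')-C_k(w)\big)\le\sum_i\theta_i(w)\big(\nu_i-\gamma_i(w)\big).$$

For fixed $w$, partition the indices into the maximal intervals on which $\theta_i(w)$ is constant. On such an interval $I$, with $k=\min I$, the constant is $W_{\varepsilon_k-\delta}(\gamma_k(w))$. Since all $\gamma_i$ are nonnegative, the contribution of $I$ is at most
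$$W_{\varepsilon_k-\delta}(\gamma_k(w))\big(\nu(I)-\gamma_k(w)\big)\le\omega(\nu(I),\varepsilon_k-\delta).$$

So Lemma 3.1 applies to the functions $C_k$ on $X$, with base point $x'$ and $A=K(\nu,\varepsilon-\delta\mathbf1)$. For the resulting $w$ and $v^*$, Lemmas 4.1 and 2.1(i) give $(w,x^*+v^*)\in\mathcal G_\varepsilon$. Let $\delta\to0$ in (3.2). □

The next lemma is an alternative. Either a short move disposes of the whole tolerance of one layer, or all the gaps can be reduced without moving $\bar x$.

**Lemma 4.3.** *For $\rho,\eta>0$, at least one of the following holds.*

(a) *There are $j$ and $x'$ with $\|x'-\bar x\|\le\rho$ and $C_k(x')\le\sum_{i\ge k}\mu^{(j)}_i+\eta$ for all $k$.*

(b) *For each $t\in[0,1]$, there is a multiplier $\lambda'$ with $\|\lambda'_{p+1}-x^*\|\le t|\mu|/\rho$ and $\Gamma_i(y(\bar x),\lambda')\le\mu_i-t\eta/(p+1)$ for all $i$.*

*Proof.* Suppose that (a) fails, and let $B$ be the closed ball of radius $\rho$ about $\bar x$. The sum $\sum_{i\ge k}\mu_i^{(j)}$ equals $C_k(\bar x)-\mu_j$ for $k\le j$, and $C_k(\bar x)$ otherwise. For each $j$, Theorem 2.2 therefore gives a probability vector $\kappa^j$, with partial sums $\theta^j_i$, such that $F_j=\sum_k\kappa^j_kC_k$ satisfies
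$$F_j\ge F_j(\bar x)-\delta_j\quad\text{on }B,\qquad\delta_j:=\theta^j_j\mu_j-\eta.$$
In particular, $0\le\delta_j\le|\mu|$.

Theorem 2.1(ii), applied to $\iota_B+F_j$, gives $v_j^*\in\partial_{\delta_j}F_j(\bar x)$ with $\|v^*_j\|\le\delta_j/\rho$. Lemma 4.1 then gives a multiplier $\lambda^j$ ending in $x^*+v_j^*$ such that
$$\Gamma_i(y(\bar x),\lambda^j)\le\mu_i-a_{ij},\qquad a_{ij}:=\theta_i^j\mu_i-b^j_i,\quad b^j\ge0,\quad|b^j|\le\delta_j.$$

Given a probability vector $\xi$, choose $j$ with $\xi_j$ maximal. Then
$$\sum_i\xi_ia_{ij}\ge\xi_j\big(\theta^j_j\mu_j-|b^j|\big)\ge\frac{\eta}{p+1}.$$
By the minimax theorem for matrices, some probability vector $\pi$ satisfies $\sum_j\pi_ja_{ij}\ge\eta/(p+1)$ for every $i$. Hence (b) holds with $\lambda'=(1-t)\lambda+t\sum_j\pi_j\lambda^j$. □

We turn to the construction. A steep term in layer $j$ forces a short move. During that move, the errors in each interval of layers pass to its outermost layer.

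**Lemma 4.4.** *Let $\mu,\varepsilon>0$, let $\varepsilon_j<a\le\mu_j$, and put $\nu=\mu-a\mathbf e_j$. There is a piecewise affine chain on $\mathbb R$, with all $n_i=3$, such that $(0,0)\in\mathcal G_\mu$ and $\operatorname{dist}((0,0),\mathcal G_\varepsilon)^2\ge K(\nu,\varepsilon)$.*

*Proof.* We may assume $\rho:=\sqrt{K(\nu,\varepsilon)}>0$. Take a maximizing partition $\mathcal I$, and put $c_I=c_\rho(\nu(I),\varepsilon_{\min I})$. Choose $\beta\in(0,1)$ with $(1-\beta)a>\varepsilon_j$, and set
$$t_*=1-\frac{\varepsilon_j}{(1-\beta)a},\qquad\tau=\frac{t_*a}{\rho},\qquad\sigma=\beta\tau.\tag{4.4}$$
Let $B_j(r)=a(1+r/\tau)_+$, and let $B_i=0$ for $i\ne j$. For $i\in I\in\mathcal I$, define
$$h_i(r,u,s)=\begin{cases}\big(r,\ u+\nu_i(1+r/\sigma)_+,\ s+B_i(r)\big),&i\ne\min I,\\[2pt]\big(r,\ 0,\ s+B_i(r)+\max\{u,\nu(I)+c_Ir\}\big),&i=\min I.\end{cases}$$
Here $h_p$ is evaluated at $(-x,0,0)$, and $g$ is the last component of the formula for $i=0$. In the exact state, $r=-x$ throughout, and layer $\min I$ receives
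$$u=(\nu(I)-\nu_{\min I})(1-x/\sigma)_+.$$

Take $\lambda_1=\dots=\lambda_p=(0,1,1)$ and $\lambda_{p+1}=0$, which corresponds to zero weights. At $x=0$, the $i$-th gap is at most $\nu_i+B_i(0)=\mu_i$. Thus $(0,0)\in\mathcal G_\mu$.

Now let $(x,z^*)\in\mathcal G_\varepsilon$ with $x\le\rho$. Let $t$ be the weight in $B_j$, and let $t_I$ be the weight in $\max\{u,\nu(I)+c_Ir\}$. All $s$-components of the multiplier equal $1$, and all contributions to its $r$-components are nonnegative. Hence
$$-z^*\ge\frac{ta}{\tau}+\sum_It_Ic_I.$$

If $x\le\sigma$, then $\varepsilon_j\ge(1-t)a(1-x/\tau)\ge(1-t)a(1-\beta)$. So $t\ge t_*$ and $-z^*\ge\rho$.

If $\sigma\le x\le\rho$, then all $u$-components of the state vanish, and $\varepsilon_{\min I}\ge(1-t_I)(\nu(I)-c_Ix)$. Lemma 2.1(ii) gives $-z^*\ge K(\nu,\varepsilon)/\rho=\rho$.

Thus every $(x,z^*)\in\mathcal G_\varepsilon$ has $x>\rho$ or $z^*\le-\rho$. □

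We can now prove the main result.

**Theorem 4.2.** *Let $\mu>0$, and put*
$$J(\mu)=\max_{0\le j\le p}K(\mu^{(j)},\mu)=\max_j\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sqrt{\mu(I\setminus\{j\})}-\sqrt{\mu_{\min I}}\Big)_+^2.$$

(i) *For every $\varepsilon>0$, one has $\Delta_{\rm gr}(\mu,\varepsilon)^2\le K(\mu,\varepsilon)\le|\mu|$. If $\varepsilon_j<\mu_j$, then*
$$\Delta_{\rm gr}(\mu,\varepsilon)^2\ge K(\mu-\varepsilon_j\mathbf e_j,\varepsilon).$$

(ii) *One has $\Delta_{\rm gr}(\mu,\mu)=0$ and*
$$\limsup_{\varepsilon\to\mu}\Delta_{\rm gr}(\mu,\varepsilon)^2=\lim_{\varepsilon\to\mu,\ \varepsilon<\mu}\Delta_{\rm gr}(\mu,\varepsilon)^2=J(\mu).$$
*The upper limit is unchanged under the restriction $|\varepsilon|=|\mu|$.*

*Proof.* (i) Apply Lemma 4.2 with $x'=\bar x$ and $\nu=\mu$, and note that $\omega(a,b)\le a$. For the lower bound, let $a\downarrow\varepsilon_j$ in Lemma 4.4.

(ii) Fix $\rho,\eta>0$, and suppose that $\varepsilon>0$ and $t:=(p+1)\|\varepsilon-\mu\|_\infty/\eta\le1$. Apply Lemma 4.3 to any chain and any point of $\mathcal G_\mu$. In case (a), use Lemma 4.2 with $\nu=\mu^{(j)}+\eta\mathbf e_p$. In case (b), $(\bar x,\lambda'_{p+1})\in\mathcal G_\varepsilon$. Consequently,
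$$\Delta_{\rm gr}(\mu,\varepsilon)\le\max\Big\{\rho+\max_j\sqrt{K(\mu^{(j)}+\eta\mathbf e_p,\varepsilon)},\ \frac{t|\mu|}{\rho}\Big\}.$$
Letting $\varepsilon\to\mu$, and then $\rho,\eta\to0$, bounds the upper limit by $J(\mu)$.

Conversely, let $j$ attain $J(\mu)$. By (i) and the continuity of $K$, the lower limit is at least $J(\mu)$ along every sequence $\varepsilon\to\mu$ with $\varepsilon_j<\mu_j$. Such a sequence can be chosen with $|\varepsilon|=|\mu|$. □

**Corollary 4.1.** *Let $\mu>0$.*

(i) *$J(\mu)=0$ if and only if $p=1$ and $\mu_0\ge\mu_1$.*

(ii) *If $\mu_0=\min_i\mu_i$, then $\sqrt{J(\mu)}=\sqrt{|\mu|-\mu_0}-\sqrt{\mu_0}$. For the equal split, $J(\mu)=(\sqrt p-1)^2|\mu|/(p+1)$.*

*Proof.* (i) For $p=1$, the definition gives $J(\mu)=\omega(\mu_1,\mu_0)$. For $p\ge2$, the choice of $j=p$ and a single interval gives $J(\mu)\ge\omega(\mu_0+\mu_1,\mu_0)>0$.

(ii) The function $\omega$ is nonincreasing in its second argument. Also, $\omega(\cdot,\mu_0)$ is convex and vanishes at $0$, so it is superadditive. Hence $K(\mu^{(j)},\mu)\le\omega(|\mu|-\mu_0,\mu_0)$ for all $j$. Equality holds for $j=0$ and a single interval. □

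**Remark 4.1.** For a fixed chain, a fixed $\mu>0$ and a fixed point of $\mathcal G_\mu$, the distance to $\mathcal G_\varepsilon$ tends to $0$ as $\varepsilon\to\mu$. This follows from Lemma 4.1 with $w=\bar x$, $\delta=0$ and $\kappa=t\mathbf e_0$. Corollary 4.1 identifies the splits at which this convergence is uniform in the data. By Theorem 4.1, it is uniform at every positive split when epigraph points are allowed.

**Remark 4.2.** It matters that (4.1) bounds the *sum* of the complementarity term and the Young–Fenchel gap. In this remark we use the notation of [8]. Theorem 4.1 and Corollary 4.1 of that paper bound each of the two terms separately by $\mu_i\varepsilon_i$. The sufficiency proof reaches the tolerance $\varepsilon+\sum_i\mu_i\varepsilon_i\le2\varepsilon$. It then lets $\mu_i\to0$, although $\varepsilon_i$ depends on $\mu_i$. The following example shows that $2\varepsilon$ cannot be lowered.

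Take $X=\mathbb R^2$, $Y_0=\mathbb R$, $K_0=\mathbb R_+$, $f=\iota_{\{0\}\times\mathbb R}$ and $\varphi=\iota_{(-\infty,0]}$. Let $\psi(s,t)=-\sqrt{s(1-t)}$, with domain $\{s\ge0,\ t\le1\}$. Put $\bar x=0$, $\varepsilon=1$, $\gamma=\gamma_0=0$, $\varepsilon_0=1/\mu_0$, and
$$x_n=0,\qquad y_{0,n}=0,\qquad z_n=\big((1-1/\sqrt2)^2/n^2,\,0\big),\qquad z_{0,n}=\psi(z_n)+\tfrac1{4n},$$
$$x_n^*=(2n^2,0),\qquad z_n^*=(-2n^2,2),\qquad y^*_{0,n}=-z^*_{0,n}=4n.$$
On the domain of $\psi$,
$$4n\psi(s,t)-\langle z_n^*,(s,t)\rangle=2\big(n\sqrt s-\sqrt{1-t}\big)^2-2.$$
This function has minimum $-2$ and equals $-1$ at $z_n$. So both terms equal $1$, and $\langle-z_n^*,z_n\rangle+4nz_{0,n}=0$. All the conditions of [8, Corollary 4.1] therefore hold for $x^*=(0,2)$. However, $f+\varphi\circ\psi=\iota_{\{0\}\times(-\infty,1]}$, and $(0,2)$ is a $\delta$-subgradient of this function at $0$ only when $\delta\ge2$. Adding zero layers $g,h_i$ gives the same example for [8, Theorem 4.1].

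## 5. A Lower Bound for Location Problems with Monotonic Gauges

We finally consider the location model of [8], on the line and without constraint:
$$(\mathscr{LP})\qquad\inf_{x\in\mathbb R}\ j^+_{C_0}\big(f_1(j_{C_1}(x-e_1)),\dots,f_q(j_{C_q}(x-e_q))\big),$$
where

- $e_1,\dots,e_q$ are distinct points;
- $j_{C_1},\dots,j_{C_q}$ are the gauges of closed convex neighbourhoods of $0$;
- $f_1,\dots,f_q:\mathbb R_+\to\mathbb R_+$ are convex and nondecreasing;
- $j_{C_0}$ is a finite monotonic gauge on $\mathbb R^q$, and $j^+_{C_0}(y)=j_{C_0}(y_+)$.

Extend each $f_i$ by $f_i(0)$ to negative arguments. This does not change the gaps, since intermediate multipliers are nonnegative. The objective is then a chain of depth $2$. Its layers $0$, $1$ and $2$ are $j^+_{C_0}$, the cost functions $f_i$ and the gauge distances, respectively.

**Theorem 5.1.** *Let $\mu,\varepsilon\in\mathbb R^3$ be positive splits with $\varepsilon_1<\mu_1$, and let $0<\rho'<\sqrt{\mu_0+\mu_2}-\sqrt{\varepsilon_0}$. There is a problem $(\mathscr{LP})$ with $q=3$ such that $(0,0)\in\mathcal G_\mu$, so that $0$ is $|\mu|$-optimal, and*
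$$\operatorname{dist}((0,0),\mathcal G_\varepsilon)\ge\rho',\qquad\operatorname{dist}((0,0),\mathcal E_\varepsilon)\le\sqrt{H(\mu,\varepsilon)}.$$

*Proof.* Put $M=\mu_0+\mu_2$, $\rho=\sqrt M-\sqrt{\varepsilon_0}$ and $c=c_\rho(M,\varepsilon_0)>0$. Choose $\beta$, $\tau$ and $\sigma$ as in (4.4), with $j=1$ and $a=\mu_1$. For $L>\tau$, take
$$C_1=C_2=C_3=[-1,\infty),\qquad(e_1,e_2,e_3)=(L,\sigma,2L),\qquad j_{C_0}(v)=|v_1|+\max\{|v_2|,|v_3|\},$$
$$f_1(r)=L+\mu_1\Big(1+\frac{r-L}\tau\Big)_+,\qquad f_2(r)=2cL+\frac{\mu_2r}\sigma,\qquad f_3(r)=M+cr.$$

Move the origins of $Y_2$, $Y_1$ and $Y_0$ to $(L,0,2L)$, $(L,2cL,2cL)$ and $L+2cL$. This preserves the gaps, and the layers become
$$\begin{aligned}h_2(x)&=\big(\max\{-x,-L\},\ (\sigma-x)_+,\ \max\{-x,-2L\}\big),\\ h_1(r)&=\big(\mu_1(1+r_1/\tau)_+,\ \mu_2(r_2)_+/\sigma,\ M+c\max\{r_3,-2L\}\big),\\ g(v)&=\max\{v_1,-L\}+\max\{v_2,v_3,-2cL\}.\end{aligned}$$
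The multiplier $\lambda_1=(1,1,0)$, $\lambda_2=(0,\mu_2/\sigma,0)$, $\lambda_3=0$ shows that $(0,0)\in\mathcal G_\mu$. The $|\mu|$-optimality follows from (4.2), and the bound for $\mathcal E_\varepsilon$ follows from Theorem 4.1.

Suppose that, for every $L$, the set $\mathcal G_\varepsilon$ contains a point of norm at most $\rho'$. The layers have Lipschitz constants independent of $L$, so the corresponding multipliers are bounded. Let $L\to\infty$ along a subsequence, and pass to the limit in (4.1) for each fixed $u$. We obtain a point $(x,z^*)\in\mathcal G_\varepsilon$, of norm at most $\rho'$, for the chain in which all entries containing $L$ are deleted from the maxima.

For that chain, let $t$ be the weight in $(1+r_1/\tau)_+$, and let $t'$ be the weight in $\max\{v_2,v_3\}$. Then
$$-z^*\ge t\mu_1/\tau+t'c.$$
If $x\le\sigma$, then $\varepsilon_1\ge(1-t)\mu_1(1-\beta)$, so $t\mu_1/\tau\ge\rho$. If $\sigma\le x\le\rho$, then $\varepsilon_0\ge(1-t')(M-cx)$, so $t'c\ge\rho$ by Lemma 2.1(ii). Both cases contradict $|z^*|\le\rho'<\rho$. □

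**Remark 5.1.** As $\varepsilon\to\mu$ with $\varepsilon_1<\mu_1$, the upper bound in Theorem 5.1 tends to $0$, while $\rho'$ can be taken to tend to $\sqrt{\mu_0+\mu_2}-\sqrt{\mu_0}>0$. For the equal split, this number is $\sqrt{J(\mu)}$. At that split, location problems with three demand points on the line have the largest jump possible for chains of depth two.
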